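# Quantum models with inference and generation: a short proof of the PPT characterisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent-variable model for quantum data is a joint state of an observed and a latent system. For inference and generation it should split, in either direction, into a marginal and a channel, and that channel should combine with every other input to give a joint state again. Lorenz, Brunner and Benedetti showed that for the Leifer-Spekkens construction this is possible exactly when the state has positive partial transpose (PPT).

Here we give a short, self-contained proof of their theorem, for all finite dimensions and all ranks. We add a small multiple of the identity to the state, condition, and pass to a limit. This produces the whole channel at once, so there is no map to build on the support of the marginal and then extend. Transposing the channel's output, rather than its input, also removes the need for adapted bases. A separate short argument proves the accompanying no-go theorem for linear constructions.

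## 1 Introduction

Classical representation learning rests on the chain rule $P(y|x)P(x)=P(x,y)=P(x|y)P(y)$, through which one joint distribution supplies both an encoder and a decoder. For quantum data one must first decide how a channel and a state are to be multiplied, and then ask which joint states arise as such products. Lorenz, Brunner and Benedetti [LBB26] built a framework around this question. Their main theorem [LBB26, Thm. 25] says that, for the Leifer-Spekkens (LS) product, a model class has inference and generation iff all its states are PPT.

The closest earlier work concerns conditional states. Leifer [Lei06] used the operator $\rho_X^{-1/2}\rho\,\rho_X^{-1/2}$ to match bipartite states with pairs consisting of an input state and a channel on its support. Leifer and Spekkens [LS13, Sec. III E] observed that their causal joint states are the partial transposes of ordinary states, which already explains the appearance of PPT. For the Jordan product, the corresponding states and channels are characterised in [SP25] and [TBP26], respectively.

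The theorem of [LBB26] asks for more than a factorisation. The channel must be defined on the whole input space and must yield a joint state for *every* input, including those outside the support of the marginal. The proof in [LBB26], the only one of the full statement that we know of, constructs a map on the support, completes it to a channel, and then shows that a completion with the extra positivity can be chosen.

In this work we replace these three stages by one. The classical picture is additive smoothing,

$$P_\varepsilon(y|x)=\frac{P(x,y)+\varepsilon}{P(x)+\varepsilon d_Y},$$

which defines a conditional distribution for all $x$, whether or not $P(x)$ vanishes. Its operator version has every property required of an inference channel, and these properties survive as $\varepsilon\to0$.

The tools are standard, and our contribution is the shorter route through them. Regularised inverses were used to normalise completely positive maps by Choi and Effros [CE77]. PPT states are perturbed towards the maximally mixed state in [HR26], in the setting of the Jordan product. The freedom to transpose either side of a map is recorded, for example, in [KMP17, Lem. 2.1].

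Sec. 2 fixes notation and recalls the framework. Sec. 3 gives a direct proof of the other principal result of [LBB26], the no-go theorem for linear constructions. Sec. 4, which is independent of Sec. 3, proves the main theorem and compares the two proofs. Sec. 5 closes with some consequences.

## 2 Preliminaries

### 2.1 Notation and conventions

The systems $X$ and $Y$ have Hilbert spaces $\mathcal X$ and $\mathcal Y$ of finite dimensions $d_X$ and $d_Y$, each with an arbitrary fixed orthonormal basis. We write $L(\mathcal X)$ for the operators, $S(\mathcal X)$ for the states, and $A\succeq0$ if $A$ is positive semi-definite. A channel is a completely positive (CP), trace-preserving linear map. An operator $K\in L(\mathcal X)$ acts on $\mathcal X\otimes\mathcal Y$ as $K\otimes id_Y$, and $\rho_X:=\operatorname{tr}_Y\rho$.

The two partial transposes satisfy $\mathcal T_X(M)=\mathcal T_Y(M)^T$, so one is positive semi-definite iff the other is. A state for which they are is called *PPT*. The notion is thus symmetric in $X$ and $Y$.

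The Jamiołkowski operator [Jam72] of a linear map $\mathcal E:L(\mathcal X)\to L(\mathcal Y)$ is

$$D^J(\mathcal E):=\sum_{i,j}|j\rangle\langle i|\otimes\mathcal E(|i\rangle\langle j|).$$

Its blocks list the values of $\mathcal E$ on a basis. Hence every operator on $\mathcal X\otimes\mathcal Y$ equals $D^J(\mathcal E)$ for exactly one linear map $\mathcal E$.

### 2.2 The framework

A *state-over-time* (SOT) map $\odot$ combines a channel $\mathcal E$ from $X$ to $Y$ and an operator $A\in L(\mathcal X)$ into an operator on $\mathcal X\otimes\mathcal Y$ with marginals

$$\operatorname{tr}_Y(\mathcal E\odot A)=A,\qquad \operatorname{tr}_X(\mathcal E\odot A)=\mathcal E(A). \tag{1}$$

The definition in [LBB26] also imposes a classical limit, which we will not need. The LS map, which we only evaluate on states $\eta$, is

$$\mathcal E\odot^{LS}\eta:=\eta^{1/2}\,D^J(\mathcal E)\,\eta^{1/2}. \tag{2}$$

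**Definition 1** ([LBB26, Defs. 6 and 7]). A state $\rho\in S(\mathcal X\otimes\mathcal Y)$ is *ambiguous from $X$ to $Y$* if $\rho=\mathcal E\odot\rho_X$ for some channel $\mathcal E$ from $X$ to $Y$. It has

- *inference* if such an $\mathcal E$ can be chosen so that $\mathcal E\odot\eta$ is a state for every $\eta\in S(\mathcal X)$;
- *generation* if the same holds with $X$ and $Y$ exchanged.

A *model class* is a family of states $\{\rho_\theta\}_{\theta\in I}$ with $I\subseteq\mathbb R^n$. It has inference, or generation, if each member does.

## 3 Linear maps give only trivial models

The following theorem is the reason for turning to a non-linear product such as Eq. (2). In [LBB26] it is deduced from Pechukas' theorem on assignment maps [Pec94], in the general form of [JSS04]. That theorem is proved by attaching a state of $Y$ to each pure input and then comparing these states on two-dimensional subspaces. We keep the first step, for arbitrary projectors, and replace the comparison by a commutation relation. Projector arguments of this kind are familiar from the theory of conditional expectations [Tom57].

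**Theorem 2** ([LBB26, Thm. 11]). *Let $\odot$ be an SOT map and let $\rho=\mathcal E\odot\rho_X$ for a state $\rho$ and a channel $\mathcal E$. If $\Phi:A\mapsto\mathcal E\odot A$ is linear and positive, then there is a state $\beta$ such that $\Phi(A)=A\otimes\beta$ and $\mathcal E(A)=\operatorname{tr}[A]\,\beta$ for all $A$. In particular $\rho=\rho_X\otimes\beta$.*

*Proof.* Let $\pi$ be an orthogonal projector on $\mathcal X$ and $\pi^\perp:=id_X-\pi$. By positivity and Eq. (1), in the Hilbert-Schmidt norm,

$$\big\|\pi^\perp\Phi(\pi)^{1/2}\big\|_2^2=\operatorname{tr}[\pi^\perp\Phi(\pi)]=\operatorname{tr}[\pi^\perp\pi]=0 .$$

So $\pi^\perp\Phi(\pi)=0$, and likewise $\pi\Phi(\pi^\perp)=0$. By linearity,

$$\Phi(\pi)=\pi\,\Phi(\pi)=\pi\,\Phi(id_X).$$

Taking adjoints shows that $\Phi(id_X)$ commutes with $\pi\otimes id_Y$. Projectors span $L(\mathcal X)$, so $\Phi(id_X)=id_X\otimes\beta$ for some $\beta\succeq0$, and the last display extends to $\Phi(A)=A\otimes\beta$. Finally, Eq. (1) gives $\operatorname{tr}\beta=1$ and $\mathcal E(A)=\operatorname{tr}[A]\,\beta$. ∎

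## 4 The LS construction: inference and generation by smoothing

### 4.1 Two standard facts

First, operations on different tensor factors commute. For $K\in L(\mathcal X)$ and $M\in L(\mathcal X\otimes\mathcal Y)$,

$$\mathcal T_Y(KMK^\dagger)=K\,\mathcal T_Y(M)\,K^\dagger,\qquad \operatorname{tr}_Y(KMK^\dagger)=K\operatorname{tr}_Y(M)\,K^\dagger, \tag{3}$$

as one sees on product operators $M=A\otimes B$.

The second fact is Choi's criterion, written with the transpose on the output.

**Lemma 3** ([Cho75]). *A linear map $\mathcal E$ is a channel iff $J=D^J(\mathcal E)$ satisfies $\mathcal T_Y(J)\succeq0$ and $\operatorname{tr}_YJ=id_X$.*

*Proof.* The usual short argument is included in App. B. ∎

### 4.2 The characterisation

**Theorem 4** ([LBB26, Thms. 19 and 25]). *Let $\{\rho_\theta\}_{\theta\in I}\subseteq S(\mathcal X\otimes\mathcal Y)$ be a model class. With respect to $\odot^{LS}$, these conditions are equivalent:*

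1. *The class has inference and generation.*
2. *Each $\rho_\theta$ is ambiguous in at least one direction.*
3. *Each $\rho_\theta$ is PPT.*

*Proof.* Fix $\rho=\rho_\theta$. The implication (1) ⇒ (2) holds by definition.

(2) ⇒ (3). By symmetry we may assume $\rho=\mathcal E\odot^{LS}\rho_X$ for a channel $\mathcal E$ from $X$ to $Y$. Then Eq. (3) and Lem. 3 give

$$\mathcal T_Y(\rho)=\rho_X^{1/2}\,\mathcal T_Y\big(D^J(\mathcal E)\big)\,\rho_X^{1/2}\succeq0 .$$

(3) ⇒ (1). For $\varepsilon>0$, the operator $\rho+\varepsilon\,id$ and its partial transpose $\mathcal T_Y(\rho)+\varepsilon\,id$ are positive, and its marginal $\sigma_\varepsilon:=\rho_X+\varepsilon d_Y\,id_X$ is invertible. By Eq. (3), the operator

$$J_\varepsilon:=\sigma_\varepsilon^{-1/2}\,(\rho+\varepsilon\,id)\,\sigma_\varepsilon^{-1/2} \tag{4}$$

therefore lies in the set

$$\mathsf P:=\{J\mid J\succeq0,\ \ \mathcal T_Y(J)\succeq0,\ \ \operatorname{tr}_YJ=id_X\}. \tag{5}$$

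This set is closed, and it is bounded because its elements are positive with trace $d_X$. So $J_\varepsilon$ converges to some $J\in\mathsf P$ along a sequence $\varepsilon\to0$. Since $\sigma_\varepsilon^{1/2}\to\rho_X^{1/2}$, the identity $\rho+\varepsilon\,id=\sigma_\varepsilon^{1/2}J_\varepsilon\,\sigma_\varepsilon^{1/2}$ becomes

$$\rho=\rho_X^{1/2}\,J\,\rho_X^{1/2}.$$

By Lem. 3, $J=D^J(\mathcal E)$ for a channel $\mathcal E$, so $\rho=\mathcal E\odot^{LS}\rho_X$. For every state $\eta$, the operator $\mathcal E\odot^{LS}\eta=\eta^{1/2}J\eta^{1/2}$ is positive and has marginal $\eta$ by Eq. (3), so it is a state. Thus $\rho$ has inference. Exchanging $X$ and $Y$ gives generation. ∎

### 4.3 Summary

Both this proof and the original use Choi's criterion and the fact that conjugation preserves positivity. Both also divide by a marginal, as in [Lei06]. For invertible $\rho_X$ there is no other possible channel, since Eq. (2) forces $D^J(\mathcal E)=\rho_X^{-1/2}\rho\,\rho_X^{-1/2}$. The remaining steps of the original proof drop out, as follows.

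| Step in [LBB26] | Why it is not needed here |
|---|---|
| Move $\mathcal T_X$ past functions of $\rho_X$ by computing in an eigenbasis (Lem. 13) | $\mathcal T_Y$ and $\rho_X$ act on different factors. |
| Prove $\operatorname{supp}\rho\subseteq\operatorname{supp}(\rho_X\otimes id_Y)$ by Schmidt decompositions, to undo a pseudo-inverse (Lem. 15) | Only invertible operators are inverted. |
| Identify the unique CP map on the support of $\rho_X$ (Prop. 20) | Nothing is restricted to a support. |
| Complete a trace-non-increasing map to a channel and verify the factorisation (proof of Thm. 19) | Each $J_\varepsilon$ already defines a channel on all of $X$. |
| Choose a completion with positive Jamiołkowski operator (Prop. 16 and Sec. 6.5, used through Lem. 24) | Each $J_\varepsilon$ is already positive. |

The one tool added in their place is that a bounded sequence of matrices has a convergent subsequence. This does not sacrifice explicitness: App. A evaluates the limit, although the proof does not need its value.

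## 5 Discussion

The PPT characterisation comes down to the three closed conditions in Eq. (5). The last two say that $J$ describes a channel, and the first ensures that the channel extends every input to a joint state. Because the conditions are closed, singular marginals need no separate treatment.

Two consequences can be read off. First, the PPT states are exactly the operators $\eta^{1/2}J\eta^{1/2}$ with $\eta\in S(\mathcal X)$ and $J\in\mathsf P$. LS models can therefore be specified by a state and a point of $\mathsf P$, chosen independently.

Second, the limit $J$ stays in any closed convex cone that contains $\rho$ and the identity and is stable under $M\mapsto KMK^\dagger$ for $K\in L(\mathcal X)$. For example, a separable model yields a separable $J$, that is, an entanglement-breaking inference channel [HSR03]. Finding cones of this kind that contain entangled states and can be parametrised efficiently would be one approach to the question of tractable model classes raised in [LBB26].

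## References

[CE77] M.-D. Choi and E. G. Effros. Injectivity and operator spaces. *J. Funct. Anal.* 24, 156–209, 1977.

[Cho75] M.-D. Choi. Completely positive linear maps on complex matrices. *Linear Algebra Appl.* 10, 285–290, 1975.

[HR26] M. Hoogsteder-Riera. The cone of states over time: exact tests and convergent two-sided hierarchies. arXiv:2611.18001, 2026.

[HSR03] M. Horodecki, P. W. Shor and M. B. Ruskai. Entanglement breaking channels. *Rev. Math. Phys.* 15, 629–641, 2003.

[Jam72] A. Jamiołkowski. Linear transformations which preserve trace and positive semidefiniteness of operators. *Rep. Math. Phys.* 3, 275–278, 1972.

[JSS04] T. F. Jordan, A. Shaji and E. C. G. Sudarshan. Dynamics of initially entangled open quantum systems. *Phys. Rev. A* 70, 052110, 2004.

[KMP17] M. Kennedy, N. A. Manor and V. I. Paulsen. Composition of PPT maps. arXiv:1710.08475, 2017.

[LBB26] R. Lorenz, E. Brunner and M. Benedetti. Towards unsupervised representation learning for quantum data: quantum models with inference and generation. arXiv:2609.00372, 2026.

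[Lei06] M. S. Leifer. Quantum dynamics as an analog of conditional probability. *Phys. Rev. A* 74, 042310, 2006.

[LS13] M. S. Leifer and R. W. Spekkens. Towards a formulation of quantum theory as a causally neutral theory of Bayesian inference. *Phys. Rev. A* 88, 052130, 2013.

[Pec94] P. Pechukas. Reduced dynamics need not be completely positive. *Phys. Rev. Lett.* 73, 1060–1062, 1994.

[SP25] M. Song and A. J. Parzygnat. Bipartite quantum states admitting a causal explanation. arXiv:2507.14278, 2025.

[TBP26] K. Tolotti, R. Blank-Matthews and A. J. Parzygnat. Causal confusion in quantum systems: distinguishing direct cause and common cause. arXiv:2610.10004, 2026.

[Tom57] J. Tomiyama. On the projection of norm one in W\*-algebras. *Proc. Japan Acad.* 33, 608–612, 1957.

## A Complementary material: the limit in closed form

Let $\pi$ project onto the support of $\rho_X$, and let $\rho_X^{-1/2}$ be the inverse square root on that support, extended by zero. Since $\|\pi^\perp\rho^{1/2}\|_2^2=\operatorname{tr}[\pi^\perp\rho_X]=0$, we have $\rho=\pi\rho\pi$. As $\varepsilon\to0$,

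$$\sigma_\varepsilon^{-1/2}\pi\to\rho_X^{-1/2},\qquad \varepsilon\,\sigma_\varepsilon^{-1}\to\pi^\perp/d_Y .$$

The whole family in Eq. (4) therefore converges, with limit

$$J=\rho_X^{-1/2}\rho\,\rho_X^{-1/2}+\pi^\perp\otimes\frac{id_Y}{d_Y}.$$

Among the completions considered in [LBB26], smoothing thus selects the one that prepares the maximally mixed state off the support.

## B Proofs

*Proof of Lem. 3.* We have $\operatorname{tr}_YJ=\sum_{i,j}\operatorname{tr}[\mathcal E(|i\rangle\langle j|)]\,|j\rangle\langle i|$, which equals $id_X$ iff $\mathcal E$ preserves the trace. Next, $\mathcal T_Y(J)$ is positive iff its transpose

$$C=\sum_{i,j}|i\rangle\langle j|\otimes\mathcal E(|i\rangle\langle j|)$$

is positive. If $\mathcal E$ is CP, then $C\succeq0$, because $C$ arises by applying $\mathcal E$ to the second factor of $\sum_{i,j}|ii\rangle\langle jj|\succeq0$.

Conversely, let $C=\sum_k|v_k\rangle\langle v_k|$, and define $V_k:\mathcal X\to\mathcal Y$ by $|v_k\rangle=\sum_i|i\rangle\otimes V_k|i\rangle$. Comparing blocks gives $\mathcal E(A)=\sum_kV_kAV_k^\dagger$, so $\mathcal E$ is CP. ∎
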